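# Normalized Fixed Point Estimates for SIRV Covariance Matrix: Sharp Conditions and Algorithm Analysis Beyond General Position

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the trace-normalized fixed point algorithm for the covariance matrix of a Spherically Invariant Random Vector (SIRV). Chitour and Pascal proved that it converges to a unique fixed point, for data in general position and under a hypothesis on the texture density. We assume only that the score function $\psi$ of the model is nondecreasing and that the data are nonzero and span the space. We prove that the algorithm then converges to a limit, possibly singular, which does not depend on the initial condition. Identifying this limit gives a necessary and sufficient condition for a positive definite fixed point to exist. If $\psi'>0$, the error after $n$ steps is $O(1/n)$, and it decays geometrically if and only if the sample avoids an explicit critical equality. For Student-$t$ noise, the order $1/n$ cannot be improved at any critical sample. The condition on $\psi$ is optimal: in dimension $m\ge2$, every texture that violates it gives several fixed points on an open set of samples of size $2m$. For one such texture in dimension two, the algorithm has an attracting cycle.**

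***Index Terms*—SIRV model, Fixed Point estimate, trace normalization, singular limit, convergence rate.**

## I. Introduction

Adaptive detection in impulsive clutter requires an estimate of the clutter covariance matrix from secondary data. In the SIRV model, each observation is a Gaussian vector whose power is multiplied by a random texture. The likelihood equation is then implicit, and Gini and Greco [1] proposed a reweighting algorithm that resets the trace at each step.

Chitour and Pascal [2, Theorems III.1 and III.2] proved that this algorithm has a unique fixed point, which attracts every orbit. They assume that the data are in general position and that the texture density $p_\tau$ makes $\tau p_\tau'(\tau)/p_\tau(\tau)$ strictly decreasing. The first assumption excludes repeated snapshots and contamination lying in a subspace. The second excludes, for instance, finite Gaussian mixtures.

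Three lines of work bear on these restrictions. For the *unnormalized* equation, existence and convergence are known when no subspace contains too many observations [3]–[5]. Nonlinear Perron–Frobenius theory gives convergence results for monotone maps that have a fixed point or eigenvector inside the cone [6], [7]. Singular limits have been studied for Tyler's algorithm. There, Zhang [8] and Lerman and Zhang [9] obtain convergence to a matrix supported on a uniquely densest subspace. Holmes proves a dichotomy between geometric and $1/n$ rates for the leverages of any spanning sample [10], and expands the scatter matrix at a unique critical subspace [11]. Tyler's map is homogeneous, however, and no texture law produces it. To our knowledge, the algorithm of [1] has not been analyzed when it has no positive definite fixed point.

This paper replaces both assumptions of [2] by optimal ones. For a nondecreasing score, we prove convergence for every spanning sample of nonzero vectors, and we decide exactly when the limit is nonsingular. The answer differs from the criteria for the unnormalized and Tyler equations: for heavy-tailed textures, the rank of the limit can drop several times as the *power* of the data increases. When the score has a positive derivative, we also determine when convergence is geometric and prove an $O(1/n)$ bound otherwise. Finally, in dimension at least two, uniqueness for all samples in general position forces the score to be nondecreasing.

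Section II sets up the problem and Section III states the results. Section IV outlines the proofs and Section V carries out the algorithm analysis. The auxiliary propositions and the counterexamples are proved in the appendices.

## II. Problem formulation

A SIRV is a vector $\mathbf c=\sqrt\tau\,\mathbf x$, where $\mathbf x$ is a centered $m$-dimensional Gaussian vector and the texture $\tau$ is independent of $\mathbf x$. We allow any probability law on $(0,\infty)$ for $\tau$.

*1) Notations:* The field $\mathbb K$ is $\mathbb C$ or $\mathbb R$, and $\mathcal D$ is the cone of positive definite Hermitian $m\times m$ matrices over $\mathbb K$. We write $\mathbf M^+$ for the pseudo-inverse and $\|\mathbf M\|$ for the Frobenius norm. Inequalities between real vectors are componentwise, and $|w|=\sum_k|w_k|$. For $q>0$, set

$$h_m(q)=E[\tau^{-m}e^{-q/\tau}],\qquad u(q)=\frac{h_{m+1}(q)}{h_m(q)},\qquad \psi(q)=q\,u(q).$$

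We call $\psi$ the *score*. The functions $u$ and $\psi$ are denoted $c_m$ and $g_m$ in [2]. As there, we use the same functions over both fields.

For a sample $\mathbf C=(\mathbf c_1,\dots,\mathbf c_K)$ and $\mathbf M\in\mathcal D$, let

$$f_{\mathbf C}(\mathbf M)=\sum_{k=1}^K u(\mathbf c_k^H\mathbf M^{-1}\mathbf c_k)\,\mathbf c_k\mathbf c_k^H,\qquad g_{\mathbf C}(\mathbf M)=\frac{m\,f_{\mathbf C}(\mathbf M)}{\operatorname{Tr}f_{\mathbf C}(\mathbf M)}.$$

The usual factor $1/K$ is omitted, since it cancels in $g_{\mathbf C}$. The algorithm is

$$\mathbf M_{n+1}=g_{\mathbf C}(\mathbf M_n),\qquad \mathbf M_0\in\mathcal D. \tag{1}$$

*2) Hypotheses:* The hypotheses of [2] are the following.

- $(H1)$: $K>m$, and any $m$ of the $\mathbf c_k$ are linearly independent.
- $(P1)$: $\tau$ has a positive $C^1$ density, and $P(\tau)=\tau p_\tau'(\tau)/p_\tau(\tau)$ is strictly decreasing.

We use weaker ones.

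- $(H0)$: the $\mathbf c_k$ are nonzero and span $\mathbb K^m$.
- $(P)$: $\psi$ is nondecreasing.
- $(P+)$: $\psi'>0$ on $(0,\infty)$.

Zero vectors can be discarded, and without spanning $\mathbf M_1$ is singular. Thus $(H0)$ only ensures that (1) is defined. Proposition IV.1 shows that $(P1)$ implies $(P+)$. Under $(P)$, we write $\psi_0<\psi_\infty\le\infty$ for the limits of $\psi$ at $0$ and $\infty$.

*3) The flag of a sample:* Assume $(H0)$. Let $N(V)$ be the number of indices $k$ with $\mathbf c_k\in V$. Starting from $V_0=\{0\}$, put

$$\beta_i=\max_{W\supsetneq V_{i-1}}\frac{N(W)-N(V_{i-1})}{\dim W-\dim V_{i-1}}, \tag{2}$$

and let $V_i$ be the largest subspace attaining the maximum. It exists because $N(V+W)+N(V\cap W)\ge N(V)+N(W)$, so that a sum of maximizers is a maximizer. We obtain

$$V_0\subsetneq V_1\subsetneq\dots\subsetneq V_s=\mathbb K^m,\qquad \beta_1>\dots>\beta_s>0,$$

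and each $V_i$ is spanned by the observations it contains. This is the classical principal partition [12]. Set $d_i=\dim V_i$ and $I_i=\{k:\mathbf c_k\in V_i\}$.

## III. Statement of the main results

### A. Existence and convergence

We first describe the limit. For $\mu$ in the interval $\mathcal U=(\beta_1\psi_0,\beta_1\psi_\infty)$, let $j(\mu)$ be the largest $i$ such that $\beta_i\psi_\infty>\mu$.

**Proposition III.1.** *Assume $(P)$ and $(H0)$. For each $\mu\in\mathcal U$, exactly one positive semidefinite matrix $\mathbf A=\mathbf A(\mu)$ with range $V_{j(\mu)}$ satisfies*

$$\sum_{k\in I_{j(\mu)}}u(\mathbf c_k^H\mathbf A^+\mathbf c_k)\,\mathbf c_k\mathbf c_k^H=\mu\mathbf A. \tag{3}$$

*The map $\mu\mapsto\operatorname{Tr}\mathbf A(\mu)$ is a continuous decreasing bijection from $\mathcal U$ onto $(0,\infty)$.*

Define $\mu_*$ by $\operatorname{Tr}\mathbf A(\mu_*)=m$, and set $\mathbf M_*=\mathbf A(\mu_*)$ and $j=j(\mu_*)$.

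**Theorem III.1 (Existence and algorithm analysis).** *Assume $(P)$ and $(H0)$.*

*(a) For every $\mathbf M_0\in\mathcal D$, the sequence (1) converges to $\mathbf M_*$.*

*(b) The map $g_{\mathbf C}$ has a fixed point in $\mathcal D$ if and only if one of the following holds:*

1. *$\psi_\infty=\infty$;*
2. *$s=1$, that is, $N(V)\le K\dim V/m$ for every subspace $V$;*
3. *$\beta_s\psi_\infty\in\mathcal U$ and $\operatorname{Tr}\mathbf A(\beta_s\psi_\infty)<m$.*

*The fixed point is then unique and equal to $\mathbf M_*$.*

Hypothesis $(H1)$ implies condition 2, so the main theorem of [2] is a special case. Under $(P)$, condition 1 means that $\tau$ has finite moments of all positive orders, as in K-distributed clutter.

**Remark III.1.** Multiplying the sample by $\sqrt r$ preserves its flag and replaces $\mathbf A(\mu)$ by $r\mathbf A(\mu)$. If $\beta_i\psi_\infty\in\mathcal U$, the range of the new limit therefore contains $V_i$ exactly when

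$$r<\frac{m}{\operatorname{Tr}\mathbf A(\beta_i\psi_\infty)}. \tag{4}$$

When $\psi_0=0$ and $\psi_\infty<\infty$, the range runs through all of $V_s,V_{s-1},\dots,V_1$ as $r$ increases.

### B. Rates of convergence

If $j<s$, then $\psi_\infty$ is finite, and we put $\theta_i=\beta_i\psi_\infty/\mu_*$ for $i>j$. Thus $1\ge\theta_{j+1}>\dots>\theta_s$. We call the sample *critical* if $j<s$ and $\theta_{j+1}=1$. Among the multiples $\sqrt r\,\mathbf C$ of a sample, at most $s-1$ are critical, namely those giving equality in (4).

**Theorem III.2 (Rates).** *Assume $(P)$ and $(H0)$, and let $\mathbf M_0\in\mathcal D$.*

*(a) If $i>j$ and $d_{i-1}<l\le d_i$, the $n$-th root of the $l$-th largest eigenvalue of $\mathbf M_n$ tends to $\theta_i$.*

*(b) Under $(P+)$, one has $\|\mathbf M_n-\mathbf M_*\|=O(1/n)$. This error is $O(\alpha^n)$ for some $\alpha\in(0,1)$ if and only if the sample is not critical.*

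*(c) Assume $(P+)$, that the sample is critical, and that $\psi_\infty-\psi(q)=O(1/q)$ as $q\to\infty$. Then*
$$\limsup_{n\to\infty}\ n\,\|\mathbf M_n-\mathbf M_*\|>0.$$

*The constants may depend on the texture, the sample and $\mathbf M_0$.*

**Remark III.2.** Student-$t$ noise has $\psi(q)=(m+\nu)q/(\nu+q)$ with $\nu>0$, which meets the conditions on $\psi$ in (c). Take $m=2$, $\mathbf c_1=\mathbf c_2=(\sqrt r,0)^\top$ and $\mathbf c_3=(0,\sqrt r)^\top$. Then $(\beta_1,\beta_2)=(2,1)$ and $\mathbf A(\psi_\infty)=\operatorname{diag}(r/\nu,0)$. A fixed point exists in $\mathcal D$ exactly when $r<2\nu$, and the sample is critical when $r=2\nu$. By contrast, the unnormalized equation $f_{\mathbf C}(\mathbf M)=3\mathbf M$ is solvable exactly when $\nu>1$, whatever $r$. Neither existence property implies the other.

### C. Optimality of the texture condition

**Theorem III.3.** *(a) Let $m\ge2$ and $K=lm$ with an integer $l\ge2$. If the texture violates $(P)$, there is a nonempty open set of samples satisfying $(H1)$ on which $g_{\mathbf C}$ has at least two fixed points in $\mathcal D$.*

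*(b) For $m=2$ and $K=4$, there are a two-valued texture and a nonempty open set of samples satisfying $(H1)$ on which the orbit of the identity matrix tends to an attracting cycle of period two.*

For $m\ge2$, the conclusion of the main theorem of [2] therefore holds for all samples satisfying $(H1)$ *if and only if* $(P)$ holds. The failures in Theorem III.3 have positive probability under any nondegenerate SIRV law.

## IV. Proofs outline

**Remark IV.1.** The idea of solving $f_{\mathbf C}(\mathbf M)=\mu\mathbf M$ for all $\mu$, and then adjusting the trace, is due to [2]. That proof uses $(P1)$ through the monotonicity of $\psi$, so the sufficiency of $(P+)$ under $(H1)$ is in substance already there. The nonsingular part of Proposition III.1 is close to the existence theorems of [4], [5]. Weight coordinates and leverages are standard for Tyler's algorithm [9]–[11], and the log-determinant functional below is Barthe's [13]. The additional work here is to continue the curve of solutions through its rank drops and to control the vanishing weights under the trace normalization.

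### A. The score and the weight formulation

**Proposition IV.1.** *(i) For every texture, $u$ is analytic, positive and nonincreasing, and $\psi$ fails to be nonincreasing.*

*(ii) Under $(P)$, $\psi$ is strictly increasing and $\psi_\infty=m+\sup\{a\ge0:E[\tau^a]<\infty\}$.*

*(iii) $(P1)$ implies $(P+)$, and the converse is false.*

Let $(\mathbf e_k)_{k\in T}$ be a finite family of nonzero vectors, regarded in its own span. For $w\in\mathbb R_+^T$, define

$$\mathbf G(w)=\sum_kw_k\mathbf e_k\mathbf e_k^H,\qquad p_k(w)=\min\{\mathbf z^H\mathbf G(w)\mathbf z:\ \mathbf e_k^H\mathbf z=1\}. \tag{5}$$

Then $p_k(w)=1/(\mathbf e_k^H\mathbf G(w)^+\mathbf e_k)$ if $\mathbf e_k$ is in the range of $\mathbf G(w)$, and $p_k(w)=0$ otherwise.

By (5), $p_k$ is nondecreasing and homogeneous of degree one, and $w_k\le p_k(w)\le C|w|$ for a constant $C$. It is also continuous. Indeed, it is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because $w'\ge(1-\epsilon)w$ for all $w'\ge0$ close enough to $w$.

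For $w_k>0$, the *leverage* is $\ell_k(w)=w_k/p_k(w)$. For $S\subseteq\operatorname{supp}w$,

$$\sum_{k\in S}\ell_k(w)\le\operatorname{rank}(\mathbf e_k)_{k\in S},\quad\text{with equality if }S=\operatorname{supp}w. \tag{6}$$

This holds because the sum is $\operatorname{Tr}(\mathbf G(w)^+\mathbf G_S)$, where $\mathbf G_S=\sum_{k\in S}w_k\mathbf e_k\mathbf e_k^H\le\mathbf G(w)$.

Now take $\mathbf e_k=\mathbf c_k/\|\mathbf c_k\|$ and $\rho_k=\|\mathbf c_k\|^2/m$, and set

$$q_k(w)=\rho_k/p_k(w),\qquad F_k(w)=\rho_k\,u(q_k(w)),$$

with $u(\infty)=\lim_{q\to\infty}u(q)$. The map $F$ is continuous and nondecreasing on $\mathbb R_+^K$. If $w_k>0$, then

$$F_k(w)=p_k(w)\,\psi(q_k(w))=w_k\,\frac{\psi(q_k(w))}{\ell_k(w)}. \tag{7}$$

Under $(P)$, it follows that

$$F_k(tw)<tF_k(w)\qquad(t>1,\ w_k>0). \tag{8}$$

For $w>0$, we have $f_{\mathbf C}(m\mathbf G(w))=m\mathbf G(F(w))$. Hence, for $n\ge1$, the iterates are $\mathbf M_n=m\mathbf G(w^n)$, where

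$$w^n>0,\qquad|w^n|=1,\qquad w^{n+1}=F(w^n)/\mu_n,\qquad\mu_n=|F(w^n)|.$$

The proof of Proposition III.1 gives $\mathbf M_*=m\mathbf G(w^*)$, where

$$F(w^*)=\mu_*w^*,\qquad|w^*|=1,\qquad\operatorname{supp}w^*=I_j. \tag{9}$$

### B. Proof outline of Theorems III.1 and III.2

Put $\lambda_k=1/\beta_i$ for $k\in I_i\setminus I_{i-1}$. The next proposition supplies the comparison vectors that we need.

**Proposition IV.2.** *Assume $(H0)$. Consider either the family $(\mathbf e_k)_{k\in I_i}$ with $i\ge1$, or the orthogonal projections of $(\mathbf e_k)_{k\notin I_i}$ onto $V_i^\perp$ with $i<s$. Let $T$ be its index set and $\ell_k$ its leverages. There are constants $C_0,D\ge1$ and, for all small $\eta>0$, vectors $y=y(\eta)\in(0,1]^T$ such that:*

*(i) $(1-C_0\eta)\lambda_k\le\ell_k(y)\le(1+\eta)\lambda_k$ for all $k\in T$;*

*(ii) $\ell_k(y)=(1+\eta)\lambda_k$ whenever $y_k<1$;*

*(iii) $y(\eta)\le D\,y(\eta/2)$.*

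We split the weights into those inside $I_j$ and those outside. Since the total weight is one, any outside weight pushes some inside weight below its limit value. By strict monotonicity of $\psi$, this deficit increases the growth factor of the inside weights. This yields a closed inequality for the outside weights, with a damping factor that depends on their own size.

Proposition IV.2 turns this damping into decay, even at a critical sample (Lemma V.1). The inside weights then obey a contraction with a vanishing perturbation, in the spirit of Hilbert's projective metric [6] (Lemma V.2). The lower bounds follow from (6) (Lemma V.3).

## V. Proof of Theorems III.1 and III.2

Write $I=I_j$, $p_k^*=p_k(w^*)$ and $q_k^*=q_k(w^*)$. For $t\ge1$, set

$$\kappa(t)=\min_{k\in I}\ \min\left\{\frac{\psi(tq_k^*)}{\psi(q_k^*)},\ \frac{\psi(q_k^*)}{\psi(q_k^*/t)}\right\}.$$

This function is continuous and strictly increasing, and $\kappa(1)=1$. Under $(P+)$, there is $\gamma\in(0,1]$ such that

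$$\log\kappa(t)\ge\gamma\log t\qquad(1\le t\le2). \tag{10}$$

Define

$$a_n=\min_{k\in I}\frac{w_k^n}{w_k^*},\qquad b_n=\max_{k\in I}\frac{w_k^n}{w_k^*},\qquad\xi^n=\Big(\frac{w_k^n}{a_n}\Big)_{k\notin I},$$

with $|\xi^n|=0$ if $j=s$. Since $|w^n|=|w^*|=1$,

$$1/a_n\ge1+|\xi^n|. \tag{11}$$

For $k\in I$, we have $F_k(w^n)\ge F_k(a_nw^*)=a_np_k^*\psi(q_k^*/a_n)$. With (9), this gives

$$\mu_na_{n+1}\ge\mu_*\,a_n\,\kappa(1/a_n). \tag{12}$$

**Lemma V.1.** *Suppose $j<s$.*

*(i) If $j\le i<s$ and $k\notin I_i$, then $\limsup_n(\xi_k^n)^{1/n}\le\theta_{i+1}$.*

*(ii) $|\xi^n|\to0$. Under $(P+)$, $|\xi^n|=O(1/n)$.*

*Proof:* Fix $i$ with $j\le i<s$. Let $\bar p_k$ be the functions (5) of the projected family in $V_i^\perp$. They depend only on the coordinates outside $I_i$. Restricting $\mathbf z$ to $V_i^\perp$ in (5) shows that $p_k\le\bar p_k$, so $F_k(w^n)\le\psi_\infty a_n\bar p_k(\xi^n)$.

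For $k\notin I_i$, we have $\lambda_k\ge1/\beta_{i+1}$, hence $\psi_\infty/\mu_*\le\theta_{i+1}\lambda_k$. By (11) and (12),

$$\xi_k^{n+1}=\frac{F_k(w^n)}{\mu_na_{n+1}}\le\frac{\theta_{i+1}}{\kappa(1+|\xi^n|)}\,\lambda_k\bar p_k(\xi^n),\qquad k\notin I_i. \tag{13}$$

Take $y=y(\eta)$ from Proposition IV.2 for the projected family. It satisfies

$$\lambda_k\bar p_k(y)\le\frac{y_k}{1-C_0\eta}\ \text{ for all }k,\qquad\lambda_k\bar p_k(y)=\frac{y_k}{1+\eta}\ \text{ if }y_k<1. \tag{14}$$

Let $\sigma_n=\sigma_n(\eta)=\max_{k\notin I_i}\xi_k^n/y_k$. Then (13) and (14) give $\sigma_{n+1}\le\theta_{i+1}\sigma_n/(1-C_0\eta)$. As $\eta$ is arbitrarily small, (i) follows.

For (ii), take $i=j$ and recall that $\theta_{j+1}\le1$. For small $\eta$, define $\delta(\eta)$ by

$$\kappa(1+\delta(\eta))=\frac{1+\eta}{1-C_0\eta}.$$

Then $\delta(\eta)\to0$ as $\eta\to0$. Choose $C_1$ so that $\lambda_k\bar p_k(\xi)\le C_1|\xi|$ for all $k\notin I$ and $\xi\ge0$. We claim that

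$$\sigma_{n+1}\le\max\Big\{\frac{\sigma_n}{1+\eta},\ C_1\delta(\eta)\Big\}. \tag{15}$$

For each $k\notin I$, there are three cases.

- If $|\xi^n|\ge\delta(\eta)$, then (13) and the first part of (14) give $\xi_k^{n+1}/y_k\le\sigma_n/(1+\eta)$.
- If $y_k<1$, the second part of (14) gives the same bound.
- If $|\xi^n|<\delta(\eta)$ and $y_k=1$, then (13) gives $\xi_k^{n+1}/y_k\le C_1\delta(\eta)$.

This proves (15). Since $|\xi^n|\le K\sigma_n$, we get $\limsup_n|\xi^n|\le KC_1\delta(\eta)$ for all small $\eta$. Hence $|\xi^n|\to0$.

Under $(P+)$, (10) gives $C_1\delta(\eta)\le C_2\eta$ for all $\eta\le\eta_0$, with $\eta_0$ small. Let $\eta_r=2^{-r}\eta_0$, and let $n_r$ be the first $n$ with $\sigma_n(\eta_r)\le C_2\eta_r$. By (15), $n_r$ is finite and this inequality persists for $n\ge n_r$. Proposition IV.2(iii) gives

$$\sigma_{n_r}(\eta_{r+1})\le D\,\sigma_{n_r}(\eta_r)\le2DC_2\eta_{r+1}.$$

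Applying (15) with $\eta_{r+1}$, we find

$$n_{r+1}\le n_r+1+\frac{\log(2D)}{\log(1+\eta_{r+1})}.$$

Thus $n_r\le C_32^r$ for some $C_3$. For $C_32^r\le n<C_32^{r+1}$, we obtain $|\xi^n|\le KC_2\eta_02^{-r}=O(1/n)$. ∎

We turn to the inside weights. For $k\in I$, evaluate the quadratic form of $\mathbf G(w^n)$ at a minimizer defining $p_k(w^*)$. This yields a constant $C_4\ge1$, independent of $n$, such that

$$a_np_k^*\le p_k(w^n)\le t_np_k^*\quad(k\in I),\qquad t_n:=b_n+C_4a_n|\xi^n|. \tag{16}$$

Note that $a_n\le1=|w^n|\le t_n$. Put $X_n=\log(t_n/a_n)\ge0$. The vector $w^n-w^*$ has zero sum and is bounded below by $-(1-a_n)w^*$. Therefore

$$\|\mathbf M_n-\mathbf M_*\|\le m|w^n-w^*|\le2m(1-a_n)\le2mX_n. \tag{17}$$

**Lemma V.2.** *One has $X_n\to0$. Under $(P+)$, if $|\xi^n|$ decays geometrically, is $O(1/n)$, or is $o(1/n)$, then $X_n$ has the same property.*

*Proof:* Since $F_k$ is a nondecreasing function of $p_k$, (16) gives $F_k(w^n)\le t_np_k^*\psi(q_k^*/t_n)$ for $k\in I$. Hence

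$$\mu_nb_{n+1}\le\mu_*t_n/\kappa(t_n). \tag{18}$$

Divide (18) by (12). At least one of $t_n$ and $1/a_n$ is at least $e^{X_n/2}$, so

$$\log(b_{n+1}/a_{n+1})\le X_n-\log\kappa(e^{X_n/2}).$$

Moreover, $t_{n+1}/a_{n+1}=b_{n+1}/a_{n+1}+C_4|\xi^{n+1}|$ and $b_{n+1}/a_{n+1}\ge1$. Consequently,

$$X_{n+1}\le X_n-\log\kappa(e^{X_n/2})+C_4|\xi^{n+1}|. \tag{19}$$

Fix $\epsilon>0$. The last term of (19) tends to zero. For large $n$, the sequence therefore drops by at least a fixed positive amount whenever $X_n\ge\epsilon$, while $X_n<\epsilon$ implies $X_{n+1}<2\epsilon$. Thus $\limsup X_n\le2\epsilon$, and $X_n\to0$.

Under $(P+)$, (10) and (19) give $X_{n+1}\le(1-\gamma/2)X_n+C_4|\xi^{n+1}|$ for large $n$. Iterating this inequality proves the remaining assertions. ∎

*Proof of Theorem III.1:* Item (a) follows from (17) and Lemma V.2. By (a), any fixed point in $\mathcal D$ equals $\mathbf M_*$. Conversely, if $\mathbf M_*\in\mathcal D$, then (3) shows that it is a fixed point.

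Now $\mathbf M_*\in\mathcal D$ if and only if $\mu_*<\beta_s\psi_\infty$. This inequality is automatic under conditions 1 and 2. Otherwise $\beta_s\psi_\infty<\sup\mathcal U$, and by Proposition III.1 the inequality is equivalent to condition 3. ∎

For the lower bounds, suppose $j<s$. For $k\notin I$, let $\vartheta_k=\psi_\infty/(\lambda_k\mu_*)$, so that $\vartheta_k=\theta_i$ on $I_i\setminus I_{i-1}$. Set

$$\zeta_n=\max_{k\notin I}\ \log\frac{\psi_\infty}{\psi(q_k(w^n))}.$$

The bound $p_k\le\bar p_k$, with $i=j$, gives

$$1/q_k(w^n)=O(|\xi^n|)\qquad(k\notin I). \tag{20}$$

In particular, $\zeta_n\to0$.

**Lemma V.3.** *Let $j<i\le s$, $J=I_i\setminus I$ and $L_n=\sum_{k\in J}\lambda_k(\log w_k^n-n\log\vartheta_k)$. Then*

$$L_{n+1}-L_n\ge-m\,(2X_n+X_{n+1}+\zeta_n).$$

*Proof:* By (7),

$$\frac{w_k^{n+1}}{\vartheta_kw_k^n}=\frac{\lambda_k}{\ell_k(w^n)}\cdot\frac{\psi(q_k(w^n))}{\psi_\infty}\cdot\frac{\mu_*}{\mu_n}.$$

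For $k\in I$, (16) gives $\ell_k(w^n)\ge e^{-X_n}\ell_k(w^*)$. By (6), the leverages on $I$ thus sum to at least $d_j-mX_n$, and those on $I_i$ to at most $d_i$. Since $\sum_{k\in J}\lambda_k=d_i-d_j$, the inequality $\log x\ge1-1/x$ yields

$$\sum_{k\in J}\lambda_k\log\frac{\lambda_k}{\ell_k(w^n)}\ge\sum_{k\in J}\big(\lambda_k-\ell_k(w^n)\big)\ge-mX_n.$$

Next, (18) gives $\mu_n/\mu_*\le t_n/a_{n+1}\le e^{X_n+X_{n+1}}$. Combining these bounds with $\sum_{k\in J}\lambda_k\le m$ proves the lemma. ∎

*Proof of Theorem III.2:* (a) Lemma V.3 with $i=s$ gives $\liminf L_n/n\ge0$. Since $w_k^n\le\xi_k^n$, Lemma V.1(i) shows that each summand of $L_n/n$ has a nonpositive upper limit. Each summand therefore tends to zero, that is,

$$(w_k^n)^{1/n}\to\vartheta_k\qquad(k\notin I).$$

For $k\in I$, this root tends to one. Let $d_{i-1}<l\le d_i$. By the min–max principle, the $l$-th largest eigenvalue of $\mathbf M_n$ lies between $c\min_{k\in I_i}w_k^n$ and $m\sum_{k\notin I_{i-1}}w_k^n$, for a constant $c>0$. When $i>j$, the $n$-th roots of both bounds tend to $\theta_i$.

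(b) The $O(1/n)$ bound follows from Lemmas V.1 and V.2 and from (17). If the sample is not critical, $|\xi^n|$ is zero or decays geometrically by Lemma V.1(i), so the error decays geometrically. Suppose that it is critical. The error is at least the $(d_j+1)$-th largest eigenvalue of $\mathbf M_n$, whose $n$-th root tends to one by (a). Convergence is then not geometric.

(c) Suppose that the error is $o(1/n)$. Taking the trace of the compression of $\mathbf M_n-\mathbf M_*$ to $V_j^\perp$ gives $w_k^n=o(1/n)$ for $k\notin I$. Since $a_n\to1$, we get $|\xi^n|=o(1/n)$. Lemma V.2 gives $X_n=o(1/n)$, and (20) with the assumption on $\psi$ gives $\zeta_n=o(1/n)$.

Apply Lemma V.3 with $i=j+1$, for which $\vartheta_k=1$ on $J$. Summing over $n$ gives $L_n\ge-o(\log n)$. But $w_k^n\le1/n$ on $J$ for large $n$, so $L_n\le-(d_{j+1}-d_j)\log n$. This is a contradiction. ∎

## VI. Conclusion

For a nondecreasing score, the trace-normalized SIRV algorithm converges on every spanning sample of nonzero vectors. Its limit solves the estimating equation (3) on one member of the flag of the sample, and this gives an exact existence criterion. When the score has a positive derivative, convergence is geometric away from the critical samples and $O(1/n)$ at them. In dimension at least two, no larger class of textures ensures uniqueness for all samples in general position. The constants in our rates are not explicit, and bounding them in terms of the conditioning of the sample is left open.

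## Appendix A: Proofs of the propositions

### A. Proof of Proposition IV.1

(i) The function $h_m$ is a Laplace transform that is finite on $(0,\infty)$. It is therefore analytic and log-convex, and $u=-h_m'/h_m$ has the stated properties. By Tonelli's theorem,

$$\int_0^\infty q^{m+a-1}h_m(q)\,dq=\Gamma(m+a)\,E[\tau^a],\qquad a\ge0. \tag{21}$$

With $a=0$, this shows that $x\mapsto e^{mx}h_m(e^x)$ is integrable on $\mathbb R$. Its logarithmic derivative is $m-\psi(e^x)$. If $\psi$ were nonincreasing, this function would be log-convex on $\mathbb R$, hence not integrable.

(ii) By (i), $\psi$ is analytic and nonconstant, so $(P)$ makes it strictly increasing. Moreover, $\log h_m(q)/\log q\to-\psi_\infty$ as $q\to\infty$. The integral (21) is thus finite if $m+a<\psi_\infty$ and infinite if $m+a>\psi_\infty$. It is finite for $a=0$, and the formula follows.

(iii) The implication is essentially [2, Proposition IV.1(iv)]; we include a short proof. Fix $q$. Let $\pi$ be the probability density on $(0,\infty)$ proportional to $x^{m-2}e^{-x}p_\tau(q/x)$, with mean $\bar x$ and variance $v$. The substitution $x=q/\tau$ in $h_m,h_{m+1},h_{m+2}$ gives $\psi(q)=\bar x$ and $q\psi'(q)=\bar x-v$. We have

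$$\big[x(x-\bar x)\pi(x)\big]'=x\pi(x)+(x-\bar x)\big(m-1-x-P(q/x)\big)\pi(x).$$

Since $(1+x)\pi(x)$ is integrable, the bracket tends to zero along suitable sequences going to $0$ and to $\infty$. Integrating between them gives

$$q\psi'(q)=\int_0^\infty(x-\bar x)\big(P(q/x)-P(q/\bar x)\big)\pi(x)\,dx>0.$$

For the converse, let $\tau\in\{1,1/2\}$ with probabilities proportional to $1$ and $2^{-m}$. Then $u(q)=1+1/(1+e^q)$, and $\psi'(q)\ge1-qe^{-q}>0$. ∎

### B. Proof of Proposition IV.2

Let $W$ be a subspace. Apply (2) to $(W\cap V_l)+V_{l-1}$. It shows that the number of $k\in I_l\setminus I_{l-1}$ with $\mathbf c_k\in W$ is at most

$$\beta_l\big(\dim(W\cap V_l)-\dim(W\cap V_{l-1})\big).$$

Divide by $\beta_l$ and sum over $l>i'$. For every $i'$ and every $W\supseteq V_{i'}$, we get

$$\sum_{k:\ \mathbf c_k\in W\setminus V_{i'}}\lambda_k\le\dim W-d_{i'},$$

with equality when $W$ belongs to the flag. For either family in the proposition, it follows that $\sum_{k\in S}\lambda_k\le\operatorname{rank}S$ for all $S\subseteq T$, with equality for $S=T$. By Edmonds' theorem [14], a nonnegative vector with these properties is a convex combination of indicator vectors of bases of the family.

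Let $\Phi(x)=\log\det\mathbf G(e^x)$, computed in the span of the family, with $e^x$ taken componentwise. Then $\partial_k\Phi(x)=\ell_k(e^x)$. The Cauchy–Binet formula gives a constant $C$ such that

$$\Phi(x)\ge\max_{B\text{ basis}}\ \sum_{k\in B}x_k-C\ge\sum_k\lambda_kx_k-C.$$

On $\{x\le0\}$, the function $\Phi(x)-(1+\eta)\sum_k\lambda_kx_k$ is thus at least $\eta\sum_k\lambda_k|x_k|-C$. It therefore attains its minimum there. At a minimizer, $y=e^x$ satisfies

$$0<y_k\le1,\qquad\ell_k(y)\le(1+\eta)\lambda_k,\quad\text{with equality if }y_k<1. \tag{22}$$

By (6), $\sum_k\ell_k(y)=\sum_k\lambda_k\le m$. Hence (22) implies $\ell_k(y)\ge\lambda_k-m\eta$. Every solution of (22) therefore satisfies (i) and (ii), with $C_0=m/\min_k\lambda_k$.

For (iii), we use two standard facts [15]. A semialgebraic set with nonempty fibers has a semialgebraic selection. A positive semialgebraic function on $(0,1)$ is asymptotic at $0$ to $c\eta^a$, for some $c>0$ and some rational $a$.

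The leverages are rational functions of $y$, so (22) defines a semialgebraic set of pairs $(\eta,y)$. Choose $y(\eta)$ semialgebraic. Each ratio $y_k(\eta)/y_k(\eta/2)$ then has a finite limit at $0$, which proves (iii). ∎

### C. Proof of Proposition III.1

Fix $\mu\in\mathcal U$ and write $i=j(\mu)$. Call $w\ge0$ a subsolution if $F(w)\ge\mu w$, a supersolution if $F(w)\le\mu w$, and a solution if it is both.

*Comparison.* Let $v$ be a subsolution and $w$ a supersolution, with $\operatorname{supp}v\subseteq\operatorname{supp}w$. Then $v\le w$. Otherwise $t=\max_{w_k>0}v_k/w_k$ exceeds one, and at a maximizing index (8) gives

$$\mu v_k\le F_k(v)\le F_k(tw)<tF_k(w)\le\mu v_k.$$

*Existence.* Proposition IV.2 for the whole sample gives $y>0$ with $\ell_k(y)>\psi_0/\mu$ for all $k$, because $\lambda_k\ge1/\beta_1>\psi_0/\mu$. By (7), $ty$ is a supersolution for large $t$.

The same proposition for $I_i$ gives $y'$ with support $I_i$ and $\ell_k(y')<\psi_\infty/\mu$ on $I_i$, because $\lambda_k\le1/\beta_i<\psi_\infty/\mu$ there. So $t'y'$ is a subsolution for small $t'>0$.

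The iterates of $F/\mu$ started at $ty$ decrease to a solution $w(\mu)$. By comparison and monotonicity, they stay above every subsolution. Thus $w(\mu)$ is the largest subsolution, and its support $S$ contains $I_i$.

*Support.* Suppose $S\ne I_i$. Then $i<s$, and (7) gives, for $w=w(\mu)$ and $k\in S$,

$$\ell_k(w)=\psi(q_k(w))/\mu<\psi_\infty/\mu\le1/\beta_{i+1}.$$

Let $W$ be the span of $(\mathbf c_k)_{k\in S}$. By (6) and (2),

$$\dim W-d_i\le\sum_{k\in S\setminus I_i}\ell_k(w)<\frac{N(W)-N(V_i)}{\beta_{i+1}}\le\dim W-d_i. \tag{23}$$

This is impossible, so $S=I_i$. By comparison, $w(\mu)$ is the only solution with this support.

The matrix $\mathbf A(\mu)=m\mathbf G(w(\mu))$ has range $V_i$ and satisfies (3). Conversely, let $\mathbf A$ have these two properties. Set $w_k=\rho_ku(\mathbf c_k^H\mathbf A^+\mathbf c_k)/\mu$ on $I_i$, and $w_k=0$ elsewhere. Then $\mathbf A=m\mathbf G(w)$ and $F_k(w)=\mu w_k$ on $I_i$. If $k\notin I_i$, then $p_k(w)=0$ and $\psi_\infty<\infty$, so $F_k(w)=0$. Hence $w=w(\mu)$, which proves uniqueness.

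*Monotonicity and continuity.* If $\mu<\mu'$, then $w(\mu')$ is a subsolution for $\mu$ but not a solution. Hence $w(\mu')\le w(\mu)$, and $\operatorname{Tr}\mathbf A(\mu)=m|w(\mu)|$ is strictly decreasing.

As $\mu'\uparrow\mu$, the vectors $w(\mu')$ decrease to a solution for $\mu$ that is at least $w(\mu)$. By maximality, it equals $w(\mu)$. For continuity from the right, fix $t\in(0,1)$. By (8), $tw(\mu)$ is a subsolution for every $\mu'>\mu$ close enough to $\mu$. For such $\mu'$, we have $tw(\mu)\le w(\mu')\le w(\mu)$.

*Endpoints.* Suppose that $w(\mu)$ stays bounded as $\mu\downarrow\beta_1\psi_0$. Its limit $w$ satisfies $F(w)=\beta_1\psi_0w$ and is positive on $I_1$. By (6) and (7),

$$\beta_1\psi_0d_1\ge\sum_{k\in I_1}\psi(q_k(w))>\psi_0N(V_1)=\beta_1\psi_0d_1,$$

which is impossible. So $|w(\mu)|\to\infty$.

Finally, let $\mu\uparrow\beta_1\psi_\infty$. If $\psi_\infty=\infty$, then $w(\mu)=F(w(\mu))/\mu\to0$, since $F(w(\mu))$ is nonincreasing. Otherwise the limit is a solution for $\mu=\beta_1\psi_\infty$, and (23) with $i=0$ shows that it is zero. ∎

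## Appendix B: Proof of Theorem III.3

### A. Several fixed points

Let $\varepsilon(q)=q\psi'(q)/\psi(q)$. By Proposition IV.1(i) and the failure of $(P)$, the function $\psi$ is not monotone. It therefore takes every value in some open interval at least twice. Being analytic and nonconstant, it has at most countably many critical values. We can thus choose $q'\ne q''$ with

$$\psi(q')=\psi(q''),\qquad\varepsilon(q')\,\varepsilon(q'')\ne0.$$

Let $\mathbf v_1,\dots,\mathbf v_m$ be the canonical basis. Take the sample made of $l$ copies of each $\sqrt{r_i}\,\mathbf v_i$, with $r_i>0$. Then

$$f_{\mathbf C}(\mathbf M)=l\operatorname{diag}\big(r_i\,u(r_i(\mathbf M^{-1})_{ii})\big).$$

A matrix $\mathbf M=\operatorname{diag}(x_i)\in\mathcal D$ of trace $m$ is a fixed point exactly when $\psi(r_i/x_i)$ does not depend on $i$. At such a point, with $\varepsilon_i=\varepsilon(r_i/x_i)$, the differential is

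$$Dg_{\mathbf C}(\mathbf Z)=\mathbf Y-\frac{\operatorname{Tr}\mathbf Y}{m}\mathbf M,\qquad\mathbf Y=\operatorname{diag}\big((1-\varepsilon_i)Z_{ii}\big).$$

If $Dg_{\mathbf C}(\mathbf Z)=\mathbf Z$, then $\mathbf Z$ is diagonal and traceless, and $\varepsilon_iZ_{ii}=cx_i$ for a scalar $c$. Consequently, $\mathrm{Id}-Dg_{\mathbf C}$ is invertible provided that

$$\varepsilon_i\ne0\ \text{ for all }i,\qquad\sum_ix_i/\varepsilon_i\ne0. \tag{24}$$

For $t\in(0,1)$, set $x_1=mt$ and $r_1=q'x_1$. For $i\ge2$, set $x_i=m(1-t)/(m-1)$ and $r_i=q''x_i$. With $\bar q=tq'+(1-t)q''$, the matrices $\operatorname{diag}(x_i)$ and $\operatorname{diag}(r_i/\bar q)$ are two distinct fixed points. Both satisfy (24) when

$$\frac{t}{\varepsilon(q')}+\frac{1-t}{\varepsilon(q'')}\ne0\qquad\text{and}\qquad\varepsilon(\bar q)\ne0.$$

These conditions exclude only finitely many $t$. For any other $t$, the implicit function theorem gives two distinct fixed points for all nearby samples. The samples satisfying $(H1)$ form an open dense set, and (a) follows. ∎

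### B. An attracting cycle

Let $\bar q=23/5$ and $\Lambda>0$. Let $1/\tau$ take the values $\Lambda$ and $6\Lambda$ with probabilities proportional to $1$ and $e^{5\Lambda\bar q}/36$. For $m=2$,

$$\frac{u(q)}{\Lambda}=1+\frac{5}{1+e^{5\Lambda(q-\bar q)}}.$$

As $\Lambda\to\infty$, this function tends to $6$ on $(0,\bar q)$ and to $1$ on $(\bar q,\infty)$. The convergence holds in $C^1$ on compact subsets of these intervals.

Take the sample

$$\mathbf c_1=(6,0)^\top,\quad\mathbf c_2=(0,4)^\top,\quad\mathbf c_3=(2,1)^\top,\quad\mathbf c_4=(2,-1)^\top,$$

which satisfies $(H1)$. After normalization, the weights $(1,1,1,1)$ and $(1,1,6,6)$ give respectively

$$\mathbf R_1=\tfrac1{31}\operatorname{diag}(44,18),\qquad\mathbf R_2=\operatorname{diag}\big(\tfrac32,\tfrac12\big).$$

At each of $\mathbf M=\mathbf I_2,\mathbf R_1,\mathbf R_2$, we have $\mathbf c_k^H\mathbf M^{-1}\mathbf c_k\ge16$ for $k=1,2$. For $k=3,4$, the respective values are

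$$5>\bar q,\qquad\tfrac{899}{198}<\bar q,\qquad\tfrac{14}{3}>\bar q.$$

Choose small disjoint closed balls $B_1,B_2\subset\mathcal D$ centered at $\mathbf R_1,\mathbf R_2$. As $\Lambda\to\infty$, the map $g_{\mathbf C}$ tends in $C^1$ to the constant $\mathbf R_2$ on $B_1$ and to the constant $\mathbf R_1$ on $B_2$. Also, $g_{\mathbf C}(\mathbf I_2)\to\mathbf R_1$.

Fix $\Lambda$ large. Then $g_{\mathbf C}$ maps each ball into the interior of the other, with differential of norm less than $1/2$, and it maps $\mathbf I_2$ into the interior of $B_1$. These properties persist for nearby samples. The contraction principle, applied to $g_{\mathbf C}\circ g_{\mathbf C}$ on $B_1$, proves (b). ∎
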